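\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\IGA}{I_{\mathrm{GA}}}

\title{When the Two-Way Key Rate Equals the Conditional Mutual Information: A Spectral Necessary Condition and No Semialgebraic Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite distributions $p_{XYZ}$ whose secret key rate under two-way public communication equals $I(X:Y|Z)$. Chitambar, Fortescue and Hsieh found a necessary condition on the zeros of such a distribution and left open the problem of a structural characterization. We first strengthen their condition to a spectral one. It applies to every finite distribution, gives an explicit bound on the lost rate, and decides exactly when the Gohari--Anantharam bound $\inf_J[I(X:Y|J)+I(XY:J|Z)]$ equals $I(X:Y|Z)$. We then prove that, on any sufficiently large fixed alphabets, the distributions with key rate $I(X:Y|Z)$ do not form a semialgebraic set. Hence no finite criterion built from supports, Markov chains, polynomial inequalities and auxiliary variables of bounded range can characterize them, although such a criterion exists for one-way communication. The proof exhibits a polynomial family $p_{\mu,t}$ in which the rate $I(X:Y|Z)$ is lost when $\mu$ passes the order $t^9\log(1/t)$.
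\end{abstract}

\section{Introduction}

Alice, Bob and an eavesdropper Eve observe many independent copies of finite random variables $X$, $Y$ and $Z$. By talking over a public channel, Alice and Bob try to agree on a uniform string about which Eve knows almost nothing. Their best rate $K(X:Y||Z)$ never exceeds $I(X:Y|Z)$, the rate they would reach if Eve published her data \cite{AC93,Mau93}. We call $p_{XYZ}$ \textit{attaining} if $K(X:Y||Z)=I(X:Y|Z)$.

Chitambar, Fortescue and Hsieh \cite{CFH15} (see also \cite{CFH18}) proposed to describe the attaining distributions by their structure. They solved the analogous problem without communication. They also showed that a single message reaches $I(X:Y|Z)$ exactly when two auxiliary variables of bounded range satisfy four Markov chains \cite[Lemma 4]{CFH15}. For two-way communication their main result is the following.

\begin{theorem*}[{\cite[Theorem 3]{CFH15}}]
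Suppose that $p(x|z_0)p(y|z_0)p(x,y|z_1)>0$ and $p(x,y|z_0)=0$. Suppose further that, possibly after exchanging $X$ and $Y$,
\begin{enumerate}
\item[(i)] every value of $X$ that is possible under $z_1$ is possible under $z_0$, and
\item[(ii)] either $p_{XY|z_1}$ is a product, or each value of $Y$ that is possible under $z_1$ but not under $z_0$ determines $X$ under $z_1$.
\end{enumerate}
Then $p_{XYZ}$ is not attaining.
\end{theorem*}

This says nothing about strictly positive distributions. Its proof uses the intrinsic information \cite{MW99}. The authors asked whether the resulting necessary condition is sufficient, and they suggested trying the bounds of \cite{RW03,GA10}. One bound of Gohari and Anantharam \cite{GA10} is
\begin{equation}\label{eq:GA}
K(X:Y||Z)\leq \IGA:=\inf_J\,[I(X:Y|J)+I(XY:J|Z)],
\end{equation}
where $J$ ranges over all finite variables jointly distributed with $XYZ$. It is at most the intrinsic information and at most the reduced intrinsic information of \cite{RW03}. Abin and Gohari \cite{AG25} studied when $\IGA$ equals $I(X:Y)$ and related that question to hypercontractivity. At the other extreme, Pauwels, Gisin and Renner \cite{PGR26} showed that the key rate can vanish while the intrinsic information is positive. We know of no later strengthening of the theorem above.

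Our results are as follows.
\begin{itemize}
\item To every finite distribution we attach a spectral norm $\lambda\geq1$. We prove that $\IGA=I(X:Y|Z)$ if and only if $\lambda=1$, and that the key rate falls short by an explicit amount when $\lambda>1$ (Theorem \ref{thm:spectral}). It follows that hypotheses (i) and (ii) can both be deleted. The new condition also excludes strictly positive distributions, and it shows that an example left open in \cite{CFH15} is not attaining.

\item We construct distributions $p_{\mu,t}$ on fixed alphabets, polynomial in $\mu$ and $t$, that are attaining for $\mu$ below one constant multiple of $t^9\log(1/t)$ and not attaining for $\mu$ above another (Theorem \ref{thm:threshold}).

\item Consequently, if $|\mc X|,|\mc Y|\geq242$ and $|\mc Z|\geq15^4+1$, the attaining distributions do not form a semialgebraic set (Corollary \ref{cor:semialg}). Thus no characterization of the kind found in \cite{CFH15} for zero or one message exists for two-way communication. In particular, neither their condition nor ours is sufficient.
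\end{itemize}

The logarithm comes from oblivious transfer. We give a distribution that is not attaining, but becomes so when Alice and Bob can also perform oblivious transfers. We mix it with a sparse pair of bits that yields such transfers at a rate of order $t^9\log(1/t)$.

Section \ref{sec:def} fixes the model and collects facts about protocols. Section \ref{sec:norm} introduces $\lambda$. The theorems are proved in Section \ref{sec:results}, and Section \ref{sec:concl} lists what remains open. Three preliminary propositions are proved in the appendix.

\section{Definitions}\label{sec:def}

All alphabets are finite and logarithms are to base two. In a \textit{protocol} on $(X,Y)$, Alice and Bob hold independent private randomness and exchange finitely many messages $M=(M_1,\ldots,M_r)$. Each message is a function of the speaker's input and randomness and of the earlier messages.

A rate $R$ is achievable if there are protocols $M$ on $(X^n,Y^n)$, after which Alice and Bob compute $K,K'\in\mc K$, such that as $n\to\infty$:
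\begin{enumerate}
\item[(i)] $\Pr[K\neq K']\to0$;
\item[(ii)] the total variation distance between $p_{KZ^nM}$ and $\mathrm{unif}_{\mc K}\times p_{Z^nM}$ tends to zero;
\item[(iii)] $\frac1n\log|\mc K|\to R$.
\end{enumerate}
The supremum of these rates is $K(X:Y||Z)$. The weak and strong entropic forms of (ii) give the same value \cite{MW00}. By continuity of entropy and Fano's inequality, (i)--(iii) imply
\begin{equation}\label{eq:fano}
H(K|Z^nM)=nR-o(n),\qquad H(K|Y^nM)=o(n).
\end{equation}

We use two standard properties of protocols \cite{AC93,Mau93}. Let $E$ be any variable such that $XYE$ is independent of the private randomness. Each message of Alice satisfies the Markov chain $M_i-XM_{<i}-YE$, and symmetrically for Bob. Also,
\begin{equation}\label{eq:monotone}
I(X:Y|EM)\leq I(X:Y|E).
\end{equation}
The \textit{information cost} of a protocol is $\IC(M)=I(M:X|Y)+I(M:Y|X)$. The chain rule gives $I(M:XY)=\IC(M)+I(X:Y)-I(X:Y|M)$, so
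\begin{equation}\label{eq:IC}
\IC(M)\leq I(M:XY)\leq \IC(M)+I(X:Y).
\end{equation}

The only coding theorem we need is Slepian--Wolf coding followed by privacy amplification.

\begin{lemma}[\cite{AC93,CK11}]\label{lem:oneway}
Any nonnegative rate below $H(X|Z)-H(X|Y)$ is achievable with one message from Alice. The message and her key can be taken to be functions of $X^n$, and Bob recovers $X^n$ with probability tending to one.
\end{lemma}

The next two propositions are also known in substance. The first is the direct sum argument of \cite{MI11,BR14}, used for key agreement in \cite{Tya13}.

\begin{proposition}\label{prop:onecopy}
For every protocol $M$ on $m\geq1$ independent copies of $(X,Y)$ there is a protocol $M^*$ on one copy with
\[\IC(M^*)\leq\tfrac1m\IC(M),\qquad I(X:Y|M^*)\leq\tfrac1m I(X^m:Y^m|M).\]
\end{proposition}

The second is the strong data processing inequality of Ahlswede and G\'acs \cite{AG76}, with a crude explicit constant. Call a pair $(A,B)$ \textit{connected} if the bipartite graph on its possible values, with an edge whenever $p(a,b)>0$, is connected. Equivalently, its G\'acs--K\"orner common information is zero.

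\begin{proposition}\label{prop:sdpi}
Let $(A,B)$ be connected, with every nonzero $p(a,b)$ at least $\kappa>0$. If $(A^m,B^m)$ consists of $m$ independent copies and $M-A^m-B^m$, then
\[I(M:A^m|B^m)\geq\kappa^2 I(M:A^m).\]
\end{proposition}

\section{The Spectral Norm of a Distribution}\label{sec:norm}

Discard the values $z$ of probability zero. For each remaining $z$ define the matrix
\[N_z(x,y)=\frac{p(x,y|z)}{\sqrt{p(x|z)p(y|z)}},\]
with $N_z(x,y)=0$ when $p(x,y|z)=0$. This is the matrix whose second singular value is the maximal correlation of $p_{XY|z}$ \cite{Wit75}. For a distribution $\omega$ on $\mc Z$, take the entrywise root mean square, and maximize its largest singular value:
\[\overline N_\omega(x,y)=\Big(\sum_z\omega(z)N_z(x,y)^2\Big)^{1/2},\qquad \lambda=\max_\omega\|\overline N_\omega\|.\]
The entries are nonnegative. So $\lambda$ is the maximum, over distributions $a$ on $\mc X$, $b$ on $\mc Y$ and $\omega$ on $\mc Z$, of
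\[\sigma(a,b,\omega)=\sum_{x,y}\sqrt{a(x)b(y)}\;\overline N_\omega(x,y).\]
If $\omega$ is the point mass at $z$, $a=p_{X|z}$ and $b=p_{Y|z}$, then $\sigma=1$. Hence $\lambda\geq1$. Note that $\lambda$ depends only on the collection of conditional distributions $p_{XY|z}$.

For a distribution $q_{XYZ}$ whose support lies in that of $p$, put
\[\Gamma(q)=\sum_{x,y,z}q(x,y,z)\log\frac{q(x,y)\,q(x,y,z)}{q(x)\,q(y)\,q(z)\,N_z(x,y)^2}.\]
This functional links $\lambda$ to the bound \eqref{eq:GA}. Part (b) below is a duality between entropy inequalities and norm inequalities, of the kind studied in \cite{CC09}.

\begin{proposition}\label{prop:dual}
\begin{itemize}
\item[]
\item[(a)] For every finite variable $J$,
\[I(X:Y|J)+I(XY:J|Z)-I(X:Y|Z)=\sum_jp(j)\,\Gamma(p_{XYZ|J=j}).\]
\item[(b)] $\min_q\Gamma(q)=-2\log\lambda$.
\end{itemize}
\end{proposition}

\section{Results}\label{sec:results}

\subsection{A Spectral Condition for Obtaining $I(X:Y|Z)$}

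\begin{theorem}\label{thm:spectral}
Let $p_{XYZ}$ be any finite distribution, with smallest nonzero probability $p_{\min}$. Then
\[K(X:Y||Z)\leq\IGA\leq I(X:Y|Z)-\frac{p_{\min}}{2}\Big(1-\frac1\lambda\Big)^2 .\]
Moreover, $\IGA=I(X:Y|Z)$ if and only if $\lambda=1$. In particular, every attaining distribution has $\lambda=1$.
\end{theorem}

\begin{proof}
If $\lambda=1$, Proposition \ref{prop:dual} gives $\IGA\geq I(X:Y|Z)$, and $J=Z$ gives equality.

Now let $\lambda>1$. Choose $\nu$ with $\Gamma(\nu)=-2\log\lambda$, and set $\delta=1-1/\lambda$ and $\epsilon=p_{\min}\delta/2$. Then $p'=(p-\epsilon\nu)/(1-\epsilon)$ is a distribution. Given $(x,y,z)$, let $J$ be a new symbol $*$ with probability $\epsilon\nu(x,y,z)/p(x,y,z)$, and let $J=z$ otherwise.

The event $J=*$ has probability $\epsilon$ and conditional law $\nu$. Its contribution to the sum in Proposition \ref{prop:dual}(a) is $-2\epsilon\log\lambda\leq-2\epsilon\delta\log e$. The event $J=z$ has probability $(1-\epsilon)p'(z)$, and
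\[\Gamma(p_{XYZ|J=z})=2D(p'_{XY|z}\|p_{XY|z})-D(p'_{X|z}\|p_{X|z})-D(p'_{Y|z}\|p_{Y|z}).\]
Drop the negative terms and bound relative entropy by the $\chi^2$ divergence. These events then contribute at most
\[2(1-\epsilon)D(p'\|p)\leq\frac{2\epsilon^2\log e}{1-\epsilon}\Big(\sum\frac{\nu^2}{p}-1\Big)
\leq\frac{2\epsilon^2\log e}{1-\epsilon}\cdot\frac{1-p_{\min}}{p_{\min}}\leq\frac{2\epsilon^2\log e}{p_{\min}}.\]
The total is at most $-\frac12p_{\min}\delta^2\log e\leq-\frac12p_{\min}\delta^2$.
\end{proof}

Taking $\omega$ close to a point mass gives conditions that can be checked by hand.

\begin{corollary}\label{cor:support}
If $p_{XYZ}$ is attaining, then:
\begin{itemize}
\item[(a)] $p(x,y)p(x,z)p(y,z)>0$ implies $p(x,y,z)>0$;
\item[(b)] for all $z_0$ and $z_1$, summing over the pairs $(x,y)$ that are possible under both,
\begin{equation}\label{eq:pair}
\sum_{x,y}\frac{p(x,y|z_1)^2}{p(x|z_1)p(y|z_1)}\cdot\frac{p(x|z_0)p(y|z_0)}{p(x,y|z_0)}\leq1 .
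\end{equation}
\end{itemize}
\end{corollary}

\begin{proof}
Since $\lambda=1$, the function
\[f(s)=\sum_{x,y}\sqrt{p(x|z_0)p(y|z_0)}\,\sqrt{(1-s)N_{z_0}(x,y)^2+sN_{z_1}(x,y)^2}\]
satisfies $f(s)\leq1=f(0)$ on $[0,1]$. If (a) fails at $(x,y,z_0)$, choose $z_1$ with $p(x,y,z_1)>0$. Then $f(s)\geq\sqrt{1-s}+\beta\sqrt s$ for some $\beta>0$, which exceeds $1$ for small $s$. This proves (a). By (a), only the terms with $N_{z_0}(x,y)>0$ contribute to $f$. So $f$ is differentiable at $0$, and the left side of \eqref{eq:pair} equals $1+2f'(0)\leq1$.
\end{proof}

Part (a) is Theorem 3 of \cite{CFH15} without hypotheses (i) and (ii). It also contains their Theorem 2. That theorem says that if one-way communication reaches $I(X:Y|Z)$, then $p(x,y)=0$ whenever $x$ and $y$ lie in different connected components of some $p_{XY|z}$. By (a), this is necessary for two-way communication as well. The distribution in Figure 3 of \cite{CFH15}, whose two-way case was left open, violates this condition and is therefore not attaining.

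\begin{example}[An uncorrelated outcome]
Suppose some $p_{XY|z_0}$ is a product distribution with full support. The left side of \eqref{eq:pair} is then $1+\chi^2(p_{XY|z_1}\|p_{X|z_1}p_{Y|z_1})$. Hence $p$ is attaining if and only if $I(X:Y|Z)=0$. This includes strictly positive distributions, which no condition on zeros can exclude.
\end{example}

\begin{example}[A deterministic Eve]
If $X$ is binary and $Z$ is a function of $(X,Y)$, then (a) is also sufficient. Indeed, suppose both values of $X$ are possible under $z$. By (a), every $y$ that is possible under $z$ forces $Z=z$. Bob can therefore announce all such outcomes of Eve, and the other outcomes contribute nothing to $I(X:Y|Z)$.
\end{example}

\subsection{A Logarithmic Threshold for Obtaining $I(X:Y|Z)$}

Our family mixes two distributions. We call the first the \textit{tiling distribution} $g$.

Let $\mc U\subset\F^5$ be the $15$ vectors of weight one or two, and let $\mc V$ be the $15$ vectors of weight three or four. These sets are disjoint, and each spans $\F^5$. A \textit{row} is a set $\{w,w+u\}$ with $u\in\mc U$, and a \textit{column} is a set $\{w,w+v\}$ with $v\in\mc V$. There are $240$ rows and $240$ columns, and every point lies in $15$ of each.

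For $z=(u_0,v_0,u_1,v_1)\in(\mc U\times\mc V)^2$, fix a nonzero linear map $\phi_z:\F^5\to\F$ that vanishes on the four vectors and depends only on the set $\{u_0,v_0,u_1,v_1\}$. Draw $Z\in(\mc U\times\mc V)^2$ and $W\in\F^5$ independently and uniformly. With $i=\phi_Z(W)$, put
\[(U,V)=(u_i,v_i),\qquad X=\{W,W+U\},\qquad Y=\{W,W+V\}.\]
Then $g$ is the law of $(X,Y,Z)$. The sets $X$ and $Y$ are unordered, so neither party knows which of their two points is $W$. We also define the \textit{square}
\[G=\big(U,\;V,\;\{W,W+U,W+V,W+U+V\}\big).\]

\begin{proposition}\label{prop:tiling}
The tiling distribution has the following properties.
\begin{itemize}
\item[(a)] $X\cap Y=\{W\}$, and $(X,Y)$ is uniform on the $32\cdot225$ intersecting pairs of a row and a column. Moreover $I(X:Y)=3$, $H(W|X)=1$, $H(W|Z)=5$ and $H(XY|W)=\log225$.
\item[(b)] The chains $XY-G-Z$ and $X-GZ-Y$ hold. Moreover $H(XY|G)=2$ and $I(X:Y|Z)=H(G|Z)=3$.
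\item[(c)] The pairs $(G,Z)$, $(X,W)$ and $(Y,W)$ are connected.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Fix $w$. The map that swaps the two halves of $z$ when $\phi_z(w)=1$, and fixes $z$ otherwise, is an involution. The first half of the image is $(U,V)$. So $W$, $U$ and $V$ are independent and uniform. Since $U\neq V$, we have $X\cap Y=\{W\}$, and $(X,Y)$ is in bijection with $(W,U,V)$. The entropies follow; in particular $I(X:Y)=\log(240^2/7200)=3$.

(b) Given $Z=z$, the possible squares partition the $32$ points into eight sets of four, because $\phi_z$ is constant on each square. So $G$ is uniform on eight values, and it is determined by $X$ and also by $Y$. Given $(G,Z)$, the point $W$ is uniform on the square. Thus $X$ and $Y$ are independent and uniform on its two rows in direction $U$ and its two columns in direction $V$.

(c) Every square with directions $(u,v)$ occurs with $z=(u,v,u,v)$. The value $z=(u,v,u',v')$ occurs with squares of directions $(u,v)$ and with squares of directions $(u',v')$. So $(G,Z)$ is connected. The other two pairs are connected because $\mc U$ and $\mc V$ span $\F^5$.
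\end{proof}

The second distribution is $q_t$, for $0<t\leq1/2$. Alice holds a bit $A$ with $\Pr[A=1]=t$. Bob holds a bit $B$ with $\Pr[B=1|A=1]=t^8$ and $\Pr[B=1|A=0]=0$. Eve holds a fixed symbol $\perp$.

Let $p_{\mu,t}$ draw from $g$ with probability $\mu$ and from $q_t$ otherwise. The two parts use disjoint symbols, so everyone sees which part was chosen. The alphabets have sizes $242$, $242$ and $15^4+1$, and
\begin{equation}\label{eq:cmi}
I(X:Y|Z)=3\mu+(1-\mu)I(A:B).
\end{equation}

\begin{theorem}\label{thm:threshold}
There is an absolute constant $C$ such that, for all $0<t\leq1/2$ and $0\leq\mu\leq1$:
\begin{itemize}
\item[(a)] if $\mu\leq\frac1{16}\,t^9\log(1/t)$, then $p_{\mu,t}$ is attaining;
\item[(b)] if $\mu>C\,t^9\log(1/t)$, then $p_{\mu,t}$ is not attaining.
\end{itemize}
\end{theorem}

The two parts are proved in Sections \ref{sec:ach} and \ref{sec:conv}. We first draw the main consequence. A subset of $\mathbb R^d$ is \textit{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities.

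\begin{corollary}\label{cor:semialg}
Fix alphabets with $|\mc X|,|\mc Y|\geq242$ and $|\mc Z|\geq15^4+1$. The set of distributions on these alphabets with $K(X:Y||Z)=I(X:Y|Z)$ is not semialgebraic.
\end{corollary}

\begin{proof}
We use two standard facts \cite{BCR98}. By the Tarski--Seidenberg theorem, quantifying over real variables preserves semialgebraicity. By the Puiseux expansion, a positive semialgebraic function on $(0,1/2]$ is asymptotic to $\beta t^s$ as $t\to0$, for some $\beta>0$ and some rational $s$.

The entries of $p_{\mu,t}$ are polynomials in $(\mu,t)$. If the set were semialgebraic, then so would be the function
\[\mu^*(t)=\sup\{\mu\in[0,1]: p_{\mu,t}\text{ is attaining}\}.\]
By Theorem \ref{thm:threshold}, $\mu^*(t)/(t^9\log(1/t))$ lies between $1/16$ and $C$. No power of $t$ has this order.
\end{proof}

A Markov chain is a system of polynomial equations in the joint probabilities. Consider any finite statement about supports, Markov chains and polynomial inequalities that involves boundedly many copies of $XYZ$ and auxiliary variables of bounded range. The bounds may depend on the alphabets. Such a statement defines a semialgebraic set, so by Corollary \ref{cor:semialg} it cannot characterize the attaining distributions.

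Also, for fixed $t$, the distributions $p_{\mu,t}$ with $0<\mu<1$ all have the same support and the same conditionals $p_{XY|z}$. Some of them are attaining, so all have $\lambda=1$. For small $t$, some are not attaining. Hence no condition on the conditionals alone is both necessary and sufficient, whether or not it is semialgebraic.

\subsection{Achievability by Oblivious Transfer}\label{sec:ach}

A \textit{supply} $\rho=\alpha_1p_1+\cdots+\alpha_kp_k$ is a formal sum of distributions with $\alpha_i\geq0$. At length $n$ it provides $\lfloor\alpha_in\rfloor$ copies of each $p_i$, all independent. Write $I(p_i)$ for the conditional mutual information of $p_i$, and put $I(\rho)=\sum_i\alpha_iI(p_i)$. Call $\rho$ attaining if key rates arbitrarily close to $I(\rho)$ per unit length are achievable from it.

Sums and nonnegative multiples of attaining supplies are attaining. Call a distribution \textit{Eve-free} if Eve's variable is constant. Such a distribution is attaining by Lemma \ref{lem:oneway}. Since copies can be grouped into blocks, a term $\alpha\,q^{\otimes L}$ of an attaining supply may be replaced by $\alpha L\,q$.

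For an integer $\ell\geq1$, let $o_\ell$ be the following Eve-free distribution. Alice holds independent uniform strings $R_j\in\F^\ell$, one for each $j\in\F^{8\ell}$. Bob holds an independent uniform index $J$ and the string $R_J$. Then $I(o_\ell)=\ell$. This is a precomputed oblivious transfer, and we use it as in \cite{Bea95}.

\begin{lemma}\label{lem:OT}
The supply $\ell g+o_\ell$ is attaining.
\end{lemma}

\begin{proof}
Identify the $240$ columns with distinct elements of $\F^8$, and fix an order on the two points of each column. For a row $x$ and $y\in\F^8$, let $f(x,y)=1$ if $y$ is a column whose second point lies in $x$, and let $f(x,y)=0$ otherwise. Then $Y$ and $f(X,Y)$ determine $W$. We apply $f$ coordinatewise to $\ell$-tuples.

Take $\ell$ copies of $g$ and one copy of $o_\ell$. Bob announces $E=J+Y^\ell$. Alice announces the list $S$ with entries
\[S_j=f(X^\ell,j+E)+R_j,\qquad j\in\F^{8\ell}.\]
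Bob computes $S_J+R_J=f(X^\ell,Y^\ell)$ and so learns $W^\ell$. For each value of $(X^\ell,Y^\ell,Z^\ell)$, the map $(J,(R_j)_j)\mapsto(E,S)$ is a bijection. Hence $(E,S)$ is uniform and independent of $(W^\ell,Z^\ell)$.

Repeat this on many independent blocks. Apply Lemma \ref{lem:oneway} with Bob as the sender, holding $W^\ell$. By Proposition \ref{prop:tiling}(a), the rate per block approaches
\[H(W^\ell|Z^\ell ES)-H(W^\ell|X^\ell)=5\ell-\ell=I(\ell g+o_\ell).\qedhere\]
\end{proof}

The next lemma lets the parties select favorable copies of an Eve-free distribution at no cost in key.

\begin{lemma}\label{lem:select}
Let $q$ be Eve-free. Let $\mc E$ be an event of probability $\pi>0$ that is determined by the variable of one party, and let $q'$ be $q$ conditioned on $\mc E$. If $\rho+\alpha\pi q'$ is attaining, then so is $\rho+\alpha q$.
\end{lemma}

\begin{proof}
Write $(A,B)$ for the variables of $q$, and say that $A$ determines $\mc E$. Let $\tilde A=*$ on $\mc E$ and $\tilde A=A$ otherwise. Then
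\[I(\tilde A:B)=I(A:B)-I(A:B|\tilde A)=I(q)-\pi I(q').\]
Let $\tilde{\mathbf A}$ be the sequence of these variables. By Lemma \ref{lem:oneway}, one message lets Bob recover $\tilde{\mathbf A}$ and gives a first key at a rate approaching $\alpha I(\tilde A:B)$. The message and this key are functions of $\tilde{\mathbf A}$. (If $I(\tilde A:B)=0$, Alice simply announces $\tilde{\mathbf A}$.)

Fix $\epsilon>0$. With probability tending to one, $\tilde{\mathbf A}$ contains at least $n'=\lfloor(1-\epsilon)\alpha\pi n\rfloor$ stars. Given any such value of $\tilde{\mathbf A}$, the pairs at the first $n'$ stars are independent with law $q'$. Both parties know these positions without announcing them. On these pairs, listed in order, and on the copies from $\rho$, they run a protocol for $(1-\epsilon)(\rho+\alpha\pi q')$.

Up to vanishing total variation distance, the second key, the second transcript and Eve's data are jointly independent of $\tilde{\mathbf A}$. They are therefore jointly independent of the first key and message, to the same accuracy. So the two keys together form a secret key. As $\epsilon\to0$, the rate approaches $I(\rho)+\alpha I(q)$.
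\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(a)]
Put $\ell=\lfloor\log(1/t)\rfloor\geq1$ and $L=2^\ell$, so that $Lt\leq1$.

Condition $q_t^{\otimes L}$ on Alice having exactly one $1$. This event has probability
\[\pi_1=Lt(1-t)^{L-1}\geq Lt/e.\]
In the conditional distribution $q'$, Alice holds a uniform position, which we read as an element of $\F^\ell$. Bob sees that position with probability $t^8$, and otherwise he sees only zeros.

Next condition $(q')^{\otimes L^8}$ on Bob seeing a position in exactly one factor. This event has probability
\[\pi_2=L^8t^8(1-t^8)^{L^8-1}\geq L^8t^8/e,\]
and the conditional distribution is $o_\ell$.

By Lemma \ref{lem:OT} and two applications of Lemma \ref{lem:select}, the supplies
\[\ell g+o_\ell,\qquad \ell g+\frac{L^8}{\pi_2}\,q',\qquad \ell g+\frac{L^9}{\pi_1\pi_2}\,q_t\]
are attaining. The last coefficient is at most $e^2t^{-9}$. After scaling and adding spare copies of $q_t$, we find that $\mu g+(1-\mu)q_t$ is attaining whenever
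\[\mu e^2t^{-9}/\ell\leq1-\mu.\]
Since $\log(1/t)\leq2\ell$, the hypothesis of (a) bounds the left side by $e^2/8<0.93$. It also gives $\mu\leq t^8/16\leq2^{-12}$, so the inequality holds.

Finally, for each $\epsilon>0$, $n$ copies of $p_{\mu,t}$ provide the supply $(1-\epsilon)(\mu g+(1-\mu)q_t)$ with probability tending to one. Comparing with \eqref{eq:cmi} completes the proof.
\end{proof}

\subsection{The Converse}\label{sec:conv}

We show that $g$ alone loses a constant amount of key per copy. The idea is that a nearly optimal transcript must be nearly independent of the squares, which limits its information cost to about two bits per copy. At that cost, extracting all of $I(X:Y)$ would require a protocol that reveals $W$ and nothing else.

We first show that there is no such protocol, even approximately. In the terminology of Tyagi \cite{Tya13}, the next lemma separates the interactive common information of $g_{XY}$ from $H(W)=5$. The stopping argument follows the impossibility proofs for private computation in \cite{Kus92,MPR09}.

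\begin{lemma}\label{lem:frontier}
There is $\gamma>0$ such that every protocol $M$ on one copy of $g$ satisfies
\[I(X:Y|M)\geq\gamma\qquad\text{or}\qquad I(M:XY)\geq5+\gamma.\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of protocols with $I(X:Y|M)\to0$ and $\liminf H(XY|M)\geq\log225$. Regard the posterior $p_{XY|M}$ as a random point of the simplex on the support of $g_{XY}$. Along a subsequence it converges in distribution to a random point $Q$. By continuity, $Q$ is almost surely a product distribution, and $\mathbb E\,H(Q)\geq\log225$.

The support of $Q$ is a set $\mc A\times\mc B$ in which every row of $\mc A$ meets every column of $\mc B$. A row meets $30$ columns and a column meets $30$ rows, so $|\mc A|,|\mc B|\leq30$. Suppose that $|\mc A||\mc B|>120$, so that both sets have at least five elements. At most four columns meet each of two disjoint rows. Hence the rows in $\mc A$ intersect pairwise. Four or more pairwise intersecting two-element sets have a common point, say $w$. A column avoiding $w$ meets at most two rows through $w$, so every column in $\mc B$ contains $w$.

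It follows that $H(Q)\leq\log225$, with equality only if $Q=g_{XY|W=w}$ for some $w$. So $Q$ has this form almost surely. Therefore $H(XY|WM)\to\log225$, that is,
\begin{equation}\label{eq:private}
I(M:XY|W)\to0.
\end{equation}

Call a prefix of the transcript \textit{central} if its posterior on $(X,Y)$ is at least $g_{XY}/2$ entrywise. This is a closed condition that $Q$ violates. So the full transcript is non-central with probability tending to one. Let $M'$ be the transcript stopped at its first non-central prefix, with any later messages replaced by blanks. By Pinsker's inequality, every non-central posterior has relative entropy at least some constant $d>0$ from $g_{XY}$. Hence
\begin{equation}\label{eq:escape}
\liminf I(M':XY)\geq d.
\end{equation}

Now condition on a central prefix after which Alice sends $M_i$. Under this conditioning $M_i-X-YW$. The pair $(X,W)$ has its original connected support, and its nonzero probabilities are at least $1/960$. By Proposition \ref{prop:sdpi},
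\[I(M_i:XY|W)\geq I(M_i:X|W)\geq960^{-2}I(M_i:X)=960^{-2}I(M_i:XY).\]
The same bound holds for Bob's messages, using $(Y,W)$. Summing with the chain rule gives
\[I(M:XY|W)\geq I(M':XY|W)\geq960^{-2}I(M':XY).\]
This contradicts \eqref{eq:private} and \eqref{eq:escape}.
\end{proof}

\begin{lemma}\label{lem:gap}
There is $c>0$ with the following property. For every $m\geq0$, every protocol $M$ on $m$ copies of $g$, and every finite variable $K$ that Alice computes afterwards,
\[H(K|Z^mM)\leq(3-c)m+2H(K|Y^mM).\]
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. Put
\[\xi=H(K|Y^mM),\qquad \delta=3m+\xi-H(K|Z^mM).\]
We regard $MK$ as a protocol in which Alice finally announces $K$.

By \eqref{eq:monotone} and Proposition \ref{prop:tiling}(b), $I(X^m:Y^m|G^mZ^mM)=0$. Together with $K-X^mM-Y^mG^mZ^m$, this gives $K-G^mZ^mM-Y^m$. Hence $H(K|G^mZ^mM)=H(K|G^mZ^mMY^m)\leq\xi$, and
\[H(K|Z^mM)\leq H(G^m|Z^mM)+\xi=3m-I(M:G^m|Z^m)+\xi.\]
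Thus $0\leq I(M:G^m|Z^m)\leq\delta$.

Let $\kappa$ be the smallest nonzero probability of $(G,Z)$. Since $M-G^m-Z^m$, Proposition \ref{prop:sdpi} gives $I(M:G^m)\leq\delta/\kappa^2$. Announcing $K$ adds at most $\xi$ to the information cost. So by \eqref{eq:IC},
\begin{equation}\label{eq:cost}
\IC(MK)\leq I(M:X^mY^m)+\xi\leq I(M:G^m)+H(X^mY^m|G^m)+\xi\leq2m+\frac{\delta}{\kappa^2}+\xi.
\end{equation}

Next, by \eqref{eq:monotone},
\[3m\geq I(X^m:Y^m|M)=I(K:Y^m|M)+I(X^m:Y^m|MK).\]
Here $I(K:Y^m|M)\geq H(K|Z^mM)-\xi=3m-\delta$. Therefore
\begin{equation}\label{eq:residual}
I(X^m:Y^m|MK)\leq\delta.
\end{equation}

Apply Proposition \ref{prop:onecopy} to $MK$. By \eqref{eq:IC}, \eqref{eq:cost} and \eqref{eq:residual}, the resulting protocol satisfies
\[I(X:Y|M^*)\leq\frac\delta m,\qquad I(M^*:XY)\leq5+\frac{\delta/\kappa^2+\xi}{m}.\]
Either alternative of Lemma \ref{lem:frontier} gives $\gamma m\leq\delta/\kappa^2+\xi$. Hence $\delta\geq\kappa^2\gamma m-\xi$, which is the claim with $c=\kappa^2\gamma$.
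\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(b)]
Consider a protocol $M$ with key $K$ on $n$ copies of $p_{\mu,t}$. Let $\mc T$ be the set of positions drawn from $g$. It is a function of $Y^n$ and also of $Z^n$. Let $\mathbf B$ be Bob's bits outside $\mc T$.

Fix a value of $\mc T$. Then $(\mathbf B,M)$ is the transcript of a protocol on $|\mc T|$ copies of $g$: Alice draws all the pairs $(A,B)$ herself and announces $\mathbf B$, after which the parties run the original protocol. Apply Lemma \ref{lem:gap} and average over $\mc T$. This gives
\[H(K|Z^nM)\leq H(\mathbf B|\mc T)+H(K|Z^n\mathbf BM)\leq n(1-\mu)H(B)+n\mu(3-c)+2H(K|Y^nM).\]
By \eqref{eq:fano} and \eqref{eq:cmi},
\[K(X:Y||Z)\leq I(X:Y|Z)-c\mu+H(B|A).\]
With $h$ the binary entropy, $H(B|A)=t\,h(t^8)\leq t^9\log(e/t^8)\leq10\,t^9\log(1/t)$. So (b) holds with $C=10/c$.
\end{proof}

\begin{remark}
The protocol of Section \ref{sec:ach} needs only four messages. Alice performs the first selection. Bob performs the second and sends his queries $E$. Alice answers, and Bob sends the last message. The converse allows any number of messages. So Corollary \ref{cor:semialg} also holds for protocols limited to $r$ messages, for each $r\geq4$. For $r=1$ the corresponding set is semialgebraic, by \cite[Lemma 4]{CFH15}.
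\end{remark}

\section{Conclusion}\label{sec:concl}

Every attaining distribution has $\lambda=1$. This condition contains the one-way and two-way support conditions of \cite{CFH15}. It also detects every failure that can be detected by the intrinsic information, the reduced intrinsic information or the bound \eqref{eq:GA}. It is not sufficient, and on large enough alphabets no semialgebraic condition is both necessary and sufficient. The obstacle is that reaching $I(X:Y|Z)$ can depend on whether one part of a source supplies oblivious transfers as fast as another part needs them.

We have not excluded a characterization by inequalities between entropies, or one using auxiliary variables of unbounded range. We also have not tried to minimize the alphabets or to compute $C$. In particular, we do not know whether the attaining distributions form a semialgebraic set when $X$ and $Y$ are binary.

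\section{Appendix}

\subsection{Proof of Proposition \ref{prop:onecopy}}

Alice draws a uniform $i\in\{1,\ldots,m\}$ and fresh samples $X^{<i}$ and $Y^{>i}$, and she announces them. The true inputs are placed at position $i$. Alice privately draws $X^{>i}$ given $Y^{>i}$, and Bob privately draws $Y^{<i}$ given $X^{<i}$. They then run $M$. Let $M^*$ be the whole transcript.

For fixed $i$, write $T_i=X^{<i}Y^{>i}$. The copies are independent, so
\[I(T_iM:X_i|Y_i)\leq I(T_iY^{<i}M:X_i|Y_i)=I(M:X_i|Y^mX^{<i}).\]
The right sides sum to $I(M:X^m|Y^m)$. Symmetrically, the terms $I(T_iM:Y_i|X_i)$ sum to at most $I(M:Y^m|X^m)$. Also,
\[I(X_i:Y_i|T_iM)\leq I(X_i:Y^m|X^{<i}M),\]
and these right sides sum to $I(X^m:Y^m|M)$. Averaging over $i$ proves both claims. \qed

\subsection{Proof of Proposition \ref{prop:sdpi}}

We use natural logarithms here. First let $m=1$, and fix a value of $M$. On the possible values of $A$ and $B$, put $f(a)=p(a|M)/p(a)$ and $\tilde f(b)=p(b|M)/p(b)$. Let $\Delta=\max f-\min f$. Then
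\[D(p_{A|M}\|p_A)\leq\operatorname{Var}f(A)\leq\Delta^2/4.\]
The difference $D(p_{A|M}\|p_A)-D(p_{B|M}\|p_B)$ is the relative entropy between the distributions $p(a,b)f(a)$ and $p(a,b)\tilde f(b)$. By Pinsker's inequality it is at least
\[\frac12\Big(\sum_{a,b}p(a,b)\,|f(a)-\tilde f(b)|\Big)^2\geq\frac{\kappa^2\Delta^2}{2}.\]
For the last step, sum along a simple path from a maximizer of $f$ to a minimizer. Averaging over $M$ gives $I(M:B)\leq(1-\kappa^2)I(M:A)$.

For general $m$, data processing and the case $m=1$ give
\begin{align*}
I(M:B^m)=\sum_iI(MB^{<i}:B_i)&\leq\sum_iI(MA^{<i}:B_i)\\
&\leq(1-\kappa^2)\sum_iI(MA^{<i}:A_i)=(1-\kappa^2)I(M:A^m).
\end{align*}
Finally, $I(M:A^m|B^m)=I(M:A^m)-I(M:B^m)$. \qed

\subsection{Proof of Proposition \ref{prop:dual}}

(a) By the definition of $N_z$,
\[\Gamma(q)=\mathbb E_q\log\frac{q(X,Y)}{q(X)q(Y)}+\mathbb E_q\log\frac{q(X,Y|Z)}{p(X,Y|Z)}-\mathbb E_q\log\frac{p(X,Y|Z)}{p(X|Z)p(Y|Z)}.\]
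Put $q=p_{XYZ|J=j}$ and average over $j$. The three expectations become $I(X:Y|J)$, $I(XY:J|Z)$ and $I(X:Y|Z)$.

(b) Take $a,b,\omega$ with $\sigma=\sigma(a,b,\omega)>0$. Define
\[\nu(x,y,z)=\frac{\sqrt{a(x)b(y)}\;\omega(z)N_z(x,y)^2}{\sigma\,\overline N_\omega(x,y)},\]
with value zero where $\overline N_\omega(x,y)=0$. This is a distribution whose support lies in that of $p$. Its marginal is $\nu(x,y)=\sqrt{a(x)b(y)}\,\overline N_\omega(x,y)/\sigma$, so
\[\nu(x,y)\,\nu(x,y,z)=a(x)b(y)\omega(z)N_z(x,y)^2/\sigma^2.\]
Hence every $q$ whose support lies in that of $\nu$ satisfies
\[\Gamma(q)=D(q_{XY}\|\nu_{XY})+D(q\|\nu)-D(q_X\|a)-D(q_Y\|b)-D(q_Z\|\omega)-2\log\sigma.\]
Given any $q$ in the domain of $\Gamma$, take $a,b,\omega$ to be its marginals. Then $\sigma>0$, the support condition holds, and $\Gamma(q)\geq-2\log\sigma\geq-2\log\lambda$. Conversely, take $a,b,\omega$ with $\sigma=\lambda$, and put $q=\nu$. Then $\Gamma(\nu)\leq-2\log\lambda$. \qed

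\end{document}
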